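# The Worst-Case Loss of Removing Negative Weights in Large Ensembles of Almost Uniformly Correlated Experts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guermeur and Gallinari combine experts by repeatedly removing those with a negative weight, and prove this optimal when all error correlations equal a positive constant. We allow the correlations of $P$ experts to deviate from a fixed $\rho\in(0,1)$ by at most $\gamma(1-\rho)/P$, with arbitrary variances. As $P\to\infty$, the worst ratio of the algorithm's squared error to that of the best convex combination tends to $1$ for $\gamma\le 1/4$, to
$$\frac{1}{16\gamma(1-\sqrt\gamma)^2}$$
for $1/4<\gamma<1$, and to infinity for $\gamma\ge1$. We also find the exact limit when the spread of the variances is bounded. For arbitrary variances, removing only the most negative weight in each round has the same two thresholds.

## 1 Introduction

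Linear combinations of predictors often generalize better when their weights are non-negative [1]. To compute such weights, Guermeur and Gallinari [2] solve the problem without sign constraints, discard the experts that receive a negative weight, and start again. They prove optimality for constant positive error correlations. Their reason for studying that case is that the correlations they observed were nearly constant.

This paper determines how far their theorem extends to nearly constant correlations in large ensembles. The problem and earlier results are described in §2. In §3 we give the exact limit of the worst-case loss. We also exhibit 90 experts, with every correlation equal to 0.50 or 0.51, on which the algorithm loses a factor greater than 6. In §4 we bound the loss for every order of removal, at any ensemble size, provided the correlations lie in a sufficiently short interval. The theorem of [2] is a special case of that bound.

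## 2 Almost Uniformly Correlated Experts

### 2.1 Problem and Removal Rules

The errors of $P\ge2$ unbiased experts have a positive definite covariance matrix $C_{ij}=\sigma_i\sigma_jR_{ij}$, where the $\sigma_i$ are the standard deviations and $R$ is the correlation matrix. With $Q(v)=\frac12v^{\mathsf T}Cv$, consider the problems
$$\text{minimize } Q(v)\ \text{ subject to } \textstyle\sum_i v_i=1, \tag{Pb. 1}$$
$$\text{minimize } Q(v)\ \text{ subject to } \textstyle\sum_i v_i=1,\ v\ge0. \tag{Pb. 2}$$

A *removal rule* starts with all the experts and solves (Pb. 1) on the current set. If the solution is non-negative, it is returned. Otherwise a non-empty set of experts with negative weights is permanently removed, and the step is repeated. The *batch rule*, which is the algorithm of [2], removes all such experts. The *most-negative rule* removes one expert of smallest weight, with ties broken arbitrarily.

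The *loss* is the value of $Q$ at the output divided by the optimal value of (Pb. 2). We study it under the hypothesis
$$\alpha\le R_{ij}\le\beta\quad(i\ne j),\qquad \min_i\sigma_i\ge r\max_i\sigma_i, \tag{Hyp. 1}$$
where $0<\alpha\le\beta<1$ and $0\le r\le1$. Taking $r=0$ leaves the variances unrestricted. The case treated in [2] is $\alpha=\beta$.

### 2.2 Earlier Results

Michelot [3] uses the same removal scheme for Euclidean projection onto the standard simplex. When $C^{-1}$ has no positive off-diagonal entry, the batch rule reduces to Chandrasekaran's algorithm [4] and is exact (see also [5, §1.3]). By Willoughby's criterion [6], this sign condition follows from (Hyp. 1) when
$$(P-2)(\beta^2-\alpha^2)\le\alpha(1-\alpha).$$
The case $\gamma<1/4$ of Theorem 1 is therefore a consequence of classical results.

Kosachev [5] characterizes the quadratic forms for which the most-negative rule is exact on a simplex for every linear term, gives counterexamples, and shows that recognizing these forms is coNP-complete. Ovalle et al. [7] solve (Pb. 2) for constant and block-constant correlations and study the sensitivity of the solution. Our change of variables, and the threshold formula that we use as a potential, both appear in [7].

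These works concern exactness or the optimum itself. We know of no published determination of the loss once the correlations leave Willoughby's range. The proofs below do not depend on any of the cited results.

## 3 Removing All the Negative Weights

### 3.1 The Limit of the Worst-Case Loss

Let $L(P,\alpha,\beta,r)$ be the supremum of the loss of the batch rule under (Hyp. 1). Define the continuous function
$$h(c)=\begin{cases}1,&0\le c\le1/4,\\ 4\sqrt c\,(1-\sqrt c),&1/4\le c\le1,\\ 0,&1\le c\le\infty.\end{cases}$$

**Theorem 1:** Fix $\rho\in(0,1)$ and $r\in[0,1]$. Let $\varepsilon_P\ge0$ satisfy $\varepsilon_P\to0$ and $P\varepsilon_P/(1-\rho)\to\gamma\in[0,\infty]$. Then, with $1/0=\infty$,
$$\lim_{P\to\infty}L(P,\rho-\varepsilon_P,\rho+\varepsilon_P,r)=\frac1{\big(r+(1-r)h(\gamma)\big)^2}.$$

Proof: see appendix, A.2 and A.3.

For $\gamma\ge1$ and $r>0$ the limit is $r^{-2}$, the largest permitted ratio between the variances of the worst and the best expert. The upper bound covers runs with any number of rounds. The matching examples need one round, two values of the correlation and three values of the variance.

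### 3.2 An Example

Divide 90 experts into two classes as in Table 1. Let the correlation be 0.50 within each class and 0.51 between the classes.

| Class | Type | Number | $\sigma_i$ |
|---|---|---|---|
| $X$ | good | 2 | 1 |
| $X$ | poor | 38 | 10 |
| $Y$ | medium | 50 | 3 |

Table 1. An ensemble on which the batch rule fails.

The first round removes all of $X$, including the good experts (see A.3). The output is the average of the medium experts, whose error variance is 4.59. The average of the two good experts has error variance 0.75, so the loss is at least 6.12.

## 4 Other Removal Rules

### 4.1 A Bound for Every Rule

The upper bound in Theorem 1 uses the fact that all negative weights leave together. A different argument handles any order of removal. Put
$$c=\frac{\beta-\alpha}{2}\left(\frac{P}{1-\alpha}+\frac1\alpha\right). \tag{1}$$
In the setting of Theorem 1, $c\to\gamma$. Define
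$$H(c)=\begin{cases}1,&0\le c\le1/4,\\ 4c\,e^{1-4c},&1/4\le c\le1/2,\\ 4(1-c)/e,&1/2\le c\le1.\end{cases}$$

**Theorem 2:** Under (Hyp. 1), if $c<1$, every removal rule has loss at most
$$\left(\frac{\beta/\alpha}{r+(1-r)H(c)}\right)^2.$$

Proof: see appendix, A.4.

For $\alpha=\beta$ the bound equals 1, which gives the theorem of [2]. For the most-negative rule and unrestricted variances, it is asymptotically tight within a factor $e^2/4<1.85$.

**Theorem 3:** Take $\rho,\varepsilon_P,\gamma$ as in Theorem 1. Let $L'_P$ be the worst-case loss of the most-negative rule for correlations in $[\rho-\varepsilon_P,\rho+\varepsilon_P]$ and $r=0$. If $\gamma\ge1$, then $L'_P\to\infty$. If $\gamma<1$, then
$$h(\gamma)^{-2}\le\liminf L'_P\le\limsup L'_P\le H(\gamma)^{-2}\le\frac{e^2}{4}\,h(\gamma)^{-2}.$$

Proof: see appendix, A.5.

### 4.2 Comparison and Discussion

| $\gamma$ | $\le0.25$ | 0.5 | 0.75 | 0.9 | $\ge1$ |
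|---|---|---|---|---|---|
| batch rule, $r=1/2$ (exact) | 1 | 1.20 | 1.87 | 2.80 | 4 |
| batch rule, $r=0$ (exact) | 1 | 1.46 | 4.64 | 26.4 | $\infty$ |
| any rule, $r=0$ (upper bound) | 1 | 1.85 | 7.39 | 46.2 | $\infty$ |

Table 2. Worst-case loss as $P\to\infty$ (rounded).

By Theorem 3, the most-negative rule lies between the last two rows of Table 2. Its extra caution does not improve the limiting worst case.

These instances of (Pb. 2) are nevertheless easy to approximate. Replace every off-diagonal correlation by $\alpha$, and call the resulting cost $Q_0$. For $v\ge0$ we have $Q_0(v)\le Q(v)\le(\beta/\alpha)Q_0(v)$. The batch rule minimizes $Q_0$ exactly, and the resulting weights have loss at most $\beta/\alpha$ for the true cost. This tends to 1 throughout the setting of Theorem 1. Thus, for $\gamma>1/4$ and $r<1$, the algorithm has a better limiting worst case when it is given constant correlations than when it is given the true ones.

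## 5 Conclusion

For large ensembles with unrestricted variances, the guarantee of [2] survives deviations of the correlations up to $(1-\rho)/(4P)$. It then degrades along an explicit curve, and no constant factor remains at $(1-\rho)/P$. The most-negative rule has the same thresholds. We have not determined its exact loss between them, nor whether the limit in Theorem 1 bounds the loss of every removal rule.

## References

[1] Breiman, L. (1996). Stacked regressions. *Machine Learning*, **24**, 49-64.

[2] Guermeur, Y. and Gallinari, P. (1996). Combining statistical models for protein secondary structure prediction. *Proceedings of ICANN'96*.

[3] Michelot, C. (1986). A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$. *J. Optim. Theory Appl.*, **50**, 195-200.

[4] Chandrasekaran, R. (1970). A special case of the complementary pivot problem. *Opsearch*, **7**, 263-268.

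[5] Kosachev, A. (2026). Minimum-coordinate elimination on a simplex: polynomial first-step safety and coNP-complete correctness. arXiv:2610.33908.

[6] Willoughby, R.A. (1977). The inverse M-matrix problem. *Linear Algebra Appl.*, **18**, 75-94.

[7] Ovalle, D., Laird, C.D., Grossmann, I.E. and Peña, J. (2026). Fragility of minimum-variance portfolios. arXiv:2607.18624.

## Appendix: Proofs of the theorems in sections 3.1 and 4.1

### A.1 Normalization

Put
$$b_i=\frac1{\sigma_i},\qquad a=\frac\alpha{1-\alpha},\qquad \delta=\frac{\beta-\alpha}{1-\alpha},\qquad \zeta=\frac\delta a=\frac\beta\alpha-1.$$
Then $c=\frac\delta2(P+1/a)$, and $b_{\min}:=\min_jb_j\ge rb_i$ for every $i$. With $J$ the all-ones matrix,
$$A:=\frac{R}{1-\alpha}=I+aJ+W,\qquad W_{ii}=0,\quad 0\le W_{ij}\le\delta.$$

For a non-empty set $S$ of experts, let $x$ vanish outside $S$ and satisfy $(Ax)_i=b_i$ on $S$. Writing $\theta=a\sum_jx_j$, this reads
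$$b_i=x_i+\theta+(Wx)_i\qquad(i\in S). \tag{2}$$
Let $V=b^{\mathsf T}x=x^{\mathsf T}Ax>0$. The solution of (Pb. 1) on $S$ is $v_i=b_ix_i/V$, with cost $(1-\alpha)/(2V)$. In particular, $v_i$ and $x_i$ have the same sign, and at least one $x_i$ is positive.

A run visits non-empty sets $S_0\supsetneq\dots\supsetneq S_K$, with associated $x^t$ and $\theta_t$, and ends with $x^K\ge0$. If $K=0$ the loss is 1, so we assume $K\ge1$ in the upper bounds.

**Lemma:** If $0<g\le1$ and $\theta_K\ge gb_i$ for every removed expert $i$, the loss is at most $g^{-2}$.

Proof: Write $x=x^K$. On $S_K$ we have $(Ax)_i=b_i$. Elsewhere, $(Ax)_i=\theta_K+(Wx)_i\ge\theta_K$. Hence $Ax\ge gb$. For $v$ feasible in (Pb. 2), put $z_i=\sigma_iv_i$, so that $z\ge0$ and $b^{\mathsf T}z=1$. By Cauchy-Schwarz,
$$g^2\le(z^{\mathsf T}Ax)^2\le(z^{\mathsf T}Az)\,V.$$
Therefore $Q(v)=\frac{1-\alpha}2z^{\mathsf T}Az\ge g^2\,\frac{1-\alpha}{2V}$. ∎

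### A.2 Upper Bound in Theorem 1

We follow the potential
$$\Phi(S)=\frac{\sum_{i\in S}b_i}{|S|+1/a}$$
along a run of the batch rule. There are five steps.

**1) At the end of the run, $\Phi(S_K)\le(1+\zeta)\theta_K$.**

Since $x^K\ge0$, we have $(Wx^K)_i\le\delta\theta_K/a=\zeta\theta_K$. Summing (2) over $S_K$ gives
$$\sum_{i\in S_K}b_i\le\theta_K/a+|S_K|(1+\zeta)\theta_K,$$
which implies the claim.

**2) Effect of one round.**

Let a round lead from $S$ to $S'$, and let $x,\theta$ be associated with $S$. Put $p=|S\setminus S'|$, $q=|S'|$ and $n=q+1/a$. Let $\mu$ be the mean of $b_i$ over $S\setminus S'$, and put
$$u=\sum_{i\in S'}x_i,\qquad w=-\sum_{i\in S\setminus S'}x_i,\qquad\tau=\theta+\delta u.$$
Under the batch rule, $u$ and $w$ are the sums of the positive and negative parts of $x$. Thus $-\delta w\le(Wx)_i\le\delta u$. For a removed expert, (2) gives $b_i\le x_i+\tau$, whence
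$$0<b_i<\tau\quad(i\in S\setminus S'),\qquad 0<w\le p(\tau-\mu). \tag{3}$$
Summing (2) over $S'$ and using $u=w+\theta/a$ gives
$$n\Phi(S')\ge u+q(\theta-\delta w)\ge w+n(\theta-\delta w).$$
Also $\tau=(1+\zeta)\theta+\delta w$, so $\theta\ge(1-\zeta)\tau-\delta w$. Consequently
$$\Phi(S')\ge(1-\zeta)\tau-(2\delta-1/n)\,w. \tag{4}$$

**3) If $c<1$ and $h=h(c)$, then**
$$\Phi(S')\ge(h-\zeta)\tau+(1-h)\mu. \tag{5}$$

Let $f=n/(P+1/a)\in(0,1)$. Since $p\le(1-f)(P+1/a)$,
$$p\,(2\delta-1/n)_+\le(1-f)(4c-1/f)_+.$$
The right side vanishes if $c\le1/4$. Otherwise,
$$(1-f)(4c-1/f)=4c+1-(4cf+1/f)\le(2\sqrt c-1)^2=1-h.$$
In both cases (3) gives $(2\delta-1/n)w\le(1-h)(\tau-\mu)$. Substitution in (4) proves (5).

**4) The case $\gamma<1$.**

Assume $c<1$ and $\zeta<h$. For an expert $i$ removed in the round, we have $\tau>b_i$, $\mu\ge rb_i$ and $\tau>\mu$. Thus (5) yields both
$$\Phi(S')\ge\big(r+(1-r)h-\zeta\big)b_i\qquad\text{and}\qquad\Phi(S')\ge(1-\zeta)\mu. \tag{6}$$
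The second inequality shows that the potential can hardly decrease. Indeed, since $p/(n+p)\le p/(q+p)\le\ln\frac{q+p}{q}$,
$$\Phi(S)=\frac{n\Phi(S')+p\mu}{n+p}\le\Phi(S')\left(1+\frac p{n+p}\,\frac\zeta{1-\zeta}\right)\le\Phi(S')\left(\frac{|S|}{|S'|}\right)^{\zeta/(1-\zeta)}.$$
Multiplying over rounds gives $\Phi(S_t)\le P^{\zeta/(1-\zeta)}\Phi(S_K)$ for all $t$. Together with the first inequality of (6), step 1 and the lemma, this proves
$$L(P,\alpha,\beta,r)\le\left(\frac{(1+\zeta)\,P^{\zeta/(1-\zeta)}}{r+(1-r)h(c)-\zeta}\right)^2. \tag{7}$$
If $\gamma<1$, then $\zeta=O(1/P)$ and $h(c)\to h(\gamma)>0$. So (7) applies for large $P$ and has the required limit.

**5) The case $\gamma\ge1$.**

There is nothing to prove if $r=0$. Let $r>0$ and $\zeta<1/2$, and apply step 2 to the last round.

- If $2\delta n\le1$, then (3) and (4) give $\Phi(S_K)\ge(1-\zeta)b_{\min}$.
- If $2\delta n>1$, then $q/n=1-1/(an)>1-2\zeta$, so $\Phi(S_K)\ge(1-2\zeta)b_{\min}$.

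By step 1 and the lemma, the loss is at most $\big((1+\zeta)/((1-2\zeta)r)\big)^2$. This tends to $r^{-2}$ because $\zeta\to0$. ∎

### A.3 Lower Bound in Theorem 1

The loss is always at least 1, which settles $\gamma\le1/4$ and $r=1$. Assume first that $1/4<\gamma<1$ and $r<1$. Write $h=h(\gamma)\in(0,1)$, $\alpha=\rho-\varepsilon_P$ and $\beta=\rho+\varepsilon_P$.

**1) Construction.**

Fix $\ell\in(r,1)$ and $\eta>0$ such that
$$m:=h(1+\eta)+(1-h)\ell<1.$$
Then $\ell<m<1$. Let $f=1/(2\sqrt\gamma)<1$, $q=\lfloor fP\rfloor$ and $k=\lfloor\sqrt P\rfloor$. For large $P$, form two classes:

- $Y$ has $q$ medium experts, with $b_i=m$.
- $X$ has $k$ good experts, with $b_i=1$, and $P-q-k$ poor experts, with $b_i=\ell$.

The correlation is $\alpha$ within a class and $\beta$ between classes, so (Hyp. 1) holds. If $s$ is the vector equal to $1$ on $X$ and $-1$ on $Y$, then
$$A=I+(a+\delta/2)J-(\delta/2)ss^{\mathsf T}.$$
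This matrix is positive definite when $\delta P/2<1$. That holds for large $P$, since $\delta P/2\to\gamma$.

**2) Signs of the weights.**

Let $S$ contain all the medium and poor experts and $j$ of the good ones, where $0\le j\le k$. (Values $j<k$ are needed in A.5.) Put $u=\sum_Yx_i$, $w=-\sum_Xx_i$ and $\tau=\theta+\delta u$. Equation (2) gives
$$x_i=b_i-\tau\ \text{ on }X\cap S,\qquad x_i=m-\theta+\delta w=u/q\ \text{ on }Y.$$
Therefore
$$\begin{aligned}w&=j(\tau-1)+(P-q-k)(\tau-\ell),\\ (a+\delta)u&=\tau+aw,\\ m&=\tau+u/q-\delta(u+w).\end{aligned} \tag{8}$$
The first two equations express $w/P$ and $u/P$ as affine functions of $\tau$. The coefficients of both converge, uniformly in $j$, to those of $(1-f)(\tau-\ell)$. The right side of the third equation is then an affine function of $\tau$ whose coefficients converge to those of
$$\tau-(1-f)(4\gamma-1/f)(\tau-\ell)=h\tau+(1-h)\ell.$$
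Since $h>0$, the definition of $m$ gives
$$\tau\to1+\eta\quad\text{uniformly in }j. \tag{9}$$
Hence, for large $P$, $x$ is negative on $X\cap S$ and positive on $Y$.

**3) The loss.**

Taking $j=k$, the batch rule removes all of $X$. Since $C_{ii'}\ge\alpha\sigma_i\sigma_{i'}$ for all $i,i'$, any convex combination without a good expert has $Q\ge\alpha/(2m^2)$. The average of the good experts has $Q=\frac12(\alpha+(1-\alpha)/k)$. Thus $\liminf L\ge m^{-2}$. Letting $\eta\downarrow0$ and $\ell\downarrow r$ proves the lower bound.

If $\gamma\ge1$, take any $\gamma'\in(1/4,1)$. For large $P$ we have $\gamma'(1-\rho)/P\le\varepsilon_P$, so the instances built with this smaller deviation are admissible. Letting $\gamma'\uparrow1$ completes the proof. ∎

**The example of §3.2.** Here $a=1$, $\delta=1/50$, $q=50$, $j=k=2$, $\ell=1/10$ and $m=1/3$. The matrix is positive definite because $\delta P/2=0.9$. Equations (8) give $w=40\tau-5.8$ and $1/3=\tau-w/50$. So $\tau=163/150>1$ and $w,u>0$, and exactly the experts of $X$ are removed. The two variances quoted are $9(0.5+0.5/50)=4.59$ and $0.5+0.5/2=0.75$.

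### A.4 Proof of Theorem 2

The function $H$ is continuously differentiable, non-increasing and concave on $[0,1]$, and positive on $[0,1)$. Put $c_t=\frac\delta2(|S_t|+1/a)\le c$. There are four steps.

**1) A norm.**

For $z\in\mathbb R^P$, let
$$N(z)=\max\Big\{\sum_i(z_i)_+,\ \sum_i(-z_i)_+\Big\}=\tfrac12\Big(\|z\|_1+\Big|\sum_iz_i\Big|\Big).$$
This is a norm, and $|(Wz)_i|\le\delta N(z)$ for all $i$.

Give each expert a mass $\nu_i=1$. Add an index $0$ of mass $\nu_0=1/a$, and set $z_0=-a\sum_{i\ge1}z_i$. Then
$$\sum_{i\ge0}\nu_i(z_i)_+=\sum_{i\ge0}\nu_i(-z_i)_+=N(z). \tag{10}$$

**2) A potential based on the remaining length of the run.**

Define
$$U_t=N(x^K)+\sum_{j=t}^{K-1}N(x^j-x^{j+1}),\qquad y_t=\theta_t+\delta U_t-b_{\min}.$$
The triangle inequality gives $U_t\ge N(x^t)$. For $i\in S_t\setminus S_{t+1}$ we have $x^t_i<0$, so (2) yields
$$(b_i-b_{\min})+|x_i^t|\le y_t. \tag{11}$$
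In particular, $y_t>0$ for $t<K$.

**3) The product $y_tH(c_t)$ is non-decreasing in $t$.**

Fix $t<K$. Put $d=x^t-x^{t+1}\ne0$, $p=|S_t\setminus S_{t+1}|$, $n=|S_{t+1}|+1/a$ and
$$\Delta=y_t-y_{t+1}=\theta_t-\theta_{t+1}+\delta N(d).$$
If $\Delta\le0$, the claim follows from $y_t>0$ and $H(c_{t+1})\ge H(c_t)$. Suppose $\Delta>0$.

For $i\in S_{t+1}$, subtracting the two instances of (2) gives $d_i=-(\theta_t-\theta_{t+1})-(Wd)_i$. Also $d_0=-(\theta_t-\theta_{t+1})$. Hence
$$-\Delta\le d_i\le2\delta N(d)-\Delta\qquad(i\in S_{t+1}\cup\{0\}).$$
On $S_t\setminus S_{t+1}$ we have $-y_t\le d_i<0$ by (11). All other coordinates of $d$ vanish.

Let $\lambda\in(0,n]$ be the total mass of the indices with $d_i>0$. The two sums in (10) give
$$N(d)\le\lambda\big(2\delta N(d)-\Delta\big),\qquad N(d)\le(n-\lambda)\Delta+py_t.$$
The first inequality forces $2\delta\lambda>1$ and $N(d)\ge\lambda\Delta/(2\delta\lambda-1)$. Substitute this in the second and multiply by $\delta/2$. With $\xi=\delta\lambda/2\in(1/4,c_{t+1}]$, we obtain
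$$\Delta\left(\frac{4\xi^2}{4\xi-1}-c_{t+1}\right)\le(c_t-c_{t+1})\,y_t.$$
The function $4\xi^2/(4\xi-1)$ decreases on $(1/4,1/2]$, and its minimum over $\xi>1/4$ is 1. The bracket is therefore at least $c_{t+1}/(4c_{t+1}-1)$ if $c_{t+1}\le1/2$, and at least $1-c_{t+1}$ otherwise. In both cases this lower bound equals $-H(c_{t+1})/H'(c_{t+1})>0$. It follows that
$$y_{t+1}H(c_{t+1})\ge y_t\big[H(c_{t+1})+(c_t-c_{t+1})H'(c_{t+1})\big]\ge y_tH(c_t),$$
where the last inequality uses concavity.

**4) Conclusion.**

Let $i\in S_t\setminus S_{t+1}$. By step 3 and (11),
$$y_KH(c_K)\ge y_tH(c_t)\ge H(c)(b_i-b_{\min})\ge0.$$
Since $0<H(c_K)\le1$, we get $y_K\ge H(c)(b_i-b_{\min})$. As $x^K\ge0$, we have $U_K=\theta_K/a$ and $y_K=(1+\zeta)\theta_K-b_{\min}$. Thus
$$\frac\beta\alpha\,\theta_K\ge H(c)b_i+(1-H(c))b_{\min}\ge\big(r+(1-r)H(c)\big)b_i,$$
and the lemma gives the theorem. ∎

### A.5 Proof of Theorem 3

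For $\gamma<1$, Theorem 2 gives $\limsup L'_P\le H(\gamma)^{-2}$. If $\gamma\le1/2$, then $h(\gamma)\le1$ and $H(\gamma)\ge2/e$. If $1/2\le\gamma<1$, then $h(\gamma)/H(\gamma)=e\sqrt\gamma/(1+\sqrt\gamma)$. In both cases $h(\gamma)/H(\gamma)\le e/2$.

The lower bound is trivial for $\gamma\le1/4$. For $1/4<\gamma<1$, use the construction of A.3 with $\eta$ small and $0<\ell<\eta/(1+\eta)$. The weights are a common positive multiple of the numbers $b_ix_i$. By (9), uniformly in the number of good experts remaining, these numbers

- tend to $-\eta$ for a good expert,
- tend to $-\ell(1+\eta-\ell)>-\eta$ for a poor expert,
- are eventually positive for a medium expert.

For large $P$, the first $k$ rounds therefore remove exactly the good experts, however ties are broken. Step 3 of A.3 then gives $\liminf L'_P\ge m^{-2}$, and $m\to h(\gamma)$ as $\eta\downarrow0$. The case $\gamma\ge1$ follows by letting $\gamma'\uparrow1$, as in A.3. ∎
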